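# THE PARALLEL COMPLEXITY OF DETERMINISTIC VARIABLE METRIC SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a variable metric can gain, in the worst case, when finding a zero of the sum of two maximal monotone operators on $\mathbb R^n$. In each round a deterministic method may solve polynomially many generalized proximal subproblems for each operator, with arbitrary positive semidefinite matrices. Suppose that both reflected resolvents are contractions with factor $1-1/\kappa$, where $\kappa\ge100$. For large $n$ and $\epsilon\le\kappa^{-8}$, we prove that accuracy $\epsilon$ requires $\min\{\kappa,n\}\ln(1/\epsilon)$ rounds, up to a power of $\ln n$. Sequential methods with the identity matrix attain this order. We also treat deterministic minimization of Lipschitz convex functions over the unit ball with $Q$ subgradient calls per round. If $\ln(2nQ)\le n/2048$ and $\epsilon\le1/n$, then $\Omega(n\ln(1/\epsilon)/\ln(2nQ))$ rounds are necessary. At high accuracy, this raises the exponent of the dimension in Nemirovski's lower bound from $1/3$ to its optimal value $1$.

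**Key words.** variable metric, splitting methods, maximal monotone operators, parallel oracle complexity, lower bounds

**AMS subject classifications.** 90C60, 90C25, 47H05

## 1. Introduction.

Let $T,G:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. We study the inclusion

$$0\in T(x)+G(x).\tag{1.1}$$

The basic operation in the variable metric framework of Parente, Lotito, and Solodov [16] is the generalized proximal subproblem: for a point $z$ and a matrix $M$, find $(x,y)$ with

$$y\in T(x),\qquad My+x-z=0.\tag{1.2}$$

A splitting method solves such subproblems for $T$ and for $G$ separately. There is a general convergence theory for varying $M$ [4, 5, 13, 16], and there are rules for selecting it [8, 21]. In [16, section 5] the matrix is built from a Jacobian. These works leave open how much the best possible rule could achieve.

For a single operator the answer is uninformative, since one subproblem with a very large $M$ nearly solves the problem. For (1.1), a good matrix for $T$ has to be learned from $G$, and conversely. We make this learning as easy as we can. In each round a method may solve $Q$ subproblems for each operator, where $Q$ can be far larger than $n$. Each subproblem has its own matrix, which need not be symmetric, bounded, or related to earlier ones. The method also receives all derivatives at the points it finds.

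Our main result is that, for deterministic methods, these resources give almost no worst-case gain. Suppose that the reflected resolvents of $T$ and $G$ are $(1-1/\kappa)$-Lipschitz and that the primal-dual solution lies in the unit ball. With $M=I$ and $Q=1$, accuracy $\epsilon\le\kappa^{-8}$ is reached in

$$O\big(\min\{\kappa,n\}\ln(1/\epsilon)\big)\tag{1.3}$$

rounds, by the Peaceman–Rachford iteration [12] or by a cutting plane method. For $\kappa\ge100$, polynomial $Q$, and large $n$, we show that no deterministic method improves (1.3) by more than a factor $O(\ln^{10}n)$; see Theorem 4.2 and Corollary 4.3.

Classical lower bounds choose each hidden direction orthogonal to all previous queries; see [15], and [17, 19] for fixed point and proximal oracles. This exhausts the space after about $n/Q$ rounds. Nemirovski [14] asked how much parallel calls can help in convex minimization over a cube. Using approximate orthogonality, he proved the deterministic lower bound

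$$\Omega\big((n/\ln(2nQ))^{1/3}\ln(1/\epsilon)\big).\tag{1.4}$$

Related bounds cover randomized methods, other geometries, and Euclidean proximal oracles [1, 6, 20]. To our knowledge, the largest bound available for polynomial $Q$ and inverse polynomial accuracy is of order $\sqrt n$, up to logarithms. It is due to Bubeck, Jiang, Lee, Li, and Sidford [3], and it also holds for randomized methods.

In section 5 we replace the exponent $1/3$ in (1.4) by $1$, for $\epsilon\le n^{-2}$ and $\ln(2nQ)\le n/2048$. We also show that the parallel speedups obtained by randomized smoothing [3, 7] have no deterministic counterpart.

Our instances, like the classical ones, transmit a signal along a chain of hidden directions. Each query has a component of relative size about $n^{-1/2}$ along each future direction. Hiding these components by thresholds weakens every link by that amount, which limits the chain to about $\sqrt n$ links. We instead interpolate the unwanted components at the queried points and subtract the interpolant. The resulting perturbation has partial sums like those of a random walk. A triangular averaging matrix absorbs it while letting the signal through.

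The instances depend on the queries, so the arguments do not apply to randomized methods. They also depend on the number of rounds, and their higher derivatives are not uniformly bounded. There is therefore no conflict with local superlinear convergence results. We do not claim that the operators in section 4 are subdifferentials.

We close this section with some notation. The norm is Euclidean, $B(c,r)$ is a closed ball, and $t_+=\max\{t,0\}$. An interval is a nonempty set of consecutive integers. Throughout,

$$\lambda=\ln(2nQ),\qquad \delta=4\sqrt{\lambda/n}.$$

## 2. Generalized proximal subproblems and reflections.

The reflection of a maximal monotone operator $T$ is $R_T=2(I+T)^{-1}-I$. Thus

$$y\in T(x)\iff R_T(x+y)=x-y.\tag{2.1}$$

The correspondence $T\mapsto R_T$ is a bijection onto the nonexpansive maps of $\mathbb R^n$ [2].

Suppose that $R_T$ is $q$-Lipschitz with $q<1$. By (2.1), both $T$ and $T^{-1}$ are then single-valued, everywhere defined, Lipschitz, and strongly monotone with modulus $(1-q)/(1+q)$. Hence (1.2), which reads $T^{-1}(y)+My=z$, has exactly one solution whenever $M+M^\top\succeq0$. The choice $M=0$ evaluates $T$.

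For $\kappa>1$, let $\mathcal P_n(\kappa)$ be the class of pairs $(T,G)$ whose reflections are $(1-1/\kappa)$-Lipschitz and for which the unique solution $x^*$ of (1.1) satisfies $\|x^*\|^2+\|T(x^*)\|^2\le1$. By (2.1),

$$x^*=\frac{a+b}2,\quad T(x^*)=\frac{a-b}2,\qquad\text{where } b=R_T(a),\ a=R_G(b).\tag{2.2}$$

DEFINITION 2.1. *A deterministic method of width $Q$ proceeds in rounds. In each round it submits at most $Q$ pairs $(M,z)$ with $M+M^\top\succeq0$. It receives the solutions $(x,y)$ of (1.2), together with all derivatives of $T$ that exist at these points $x$. It then does the same for $G$. Each batch, and the final output, is an arbitrary function of the information received earlier.*

An exact solution of (1.2) satisfies the relative error criterion of [16], so lower bounds in this model also apply to inexact subproblems.

We use the following *marking game*. In each round we announce a contraction $N:\mathbb R^n\to\mathbb R^n$, and an opponent marks at most $Q$ of its arguments. We then announce a contraction $K$, and the opponent marks at most $Q$ of its arguments. Every later version of $N$, or of $K$, must keep the values at its marked arguments. The opponent is any deterministic function of the maps announced so far.

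Two elementary tools will be needed. For the first, let $L\le n/2$ and draw orthonormal vectors $e_1,\dots,e_L$ as follows. Let $P_j$ be the orthogonal projector onto $\{e_1,\dots,e_j\}^\perp$, with $P_0=I$. Fix an orthonormal basis of the range of $P_{j-1}$, and let $e_j$ be the normalized sum of its elements with fresh independent random signs. The probability space is finite, so no measurability assumption on the opponent is needed.

LEMMA 2.2. *Let $u$ be determined before $e_t$ is drawn, and let $\sigma=(\sigma_t,\dots,\sigma_L)$ be fixed. With probability at least $1-2(2nQ)^{-4}$,*

$$\Big|\Big\langle u,\sum_{j=t}^L\sigma_je_j\Big\rangle\Big|\le\delta\,\|\sigma\|\,\|P_{t-1}u\|.$$

*Proof.* The range of $P_{j-1}$ has dimension at least $n/2$, and $\cosh s\le\exp(s^2/2)$. So for $j\ge t$ the conditional expectation of $\exp(s\langle u,e_j\rangle)$ given the past is at most $\exp(s^2\|P_{t-1}u\|^2/n)$. Successive conditioning and Chernoff's bound give the failure probability $2\exp(-n\delta^2/4)$. ∎

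LEMMA 2.3. *Let $N$ be $q$-Lipschitz, $c\in\mathbb R^n$, and $0<r<\rho$. There is a map with Lipschitz constant $q\rho/(\rho-r)$ that equals $N(c)$ on $B(c,r)$ and equals $N$ outside $B(c,\rho)$.*

*Proof.* Precompose $N$ with the radial map about $c$ that sends the radius $t$ to $\min\{t,\rho(t-r)_+/(\rho-r)\}$. ∎

## 3. The construction.

In this section $L=2^J$ with $16\le L\le n/2$, and $\theta=1-1/L$. Vectors in $\mathbb R^L$ are extended by zero to sequences on $\mathbb Z$. For $y\in\mathbb R^L$ put

$$[y]=\max_I|I|^{-1/2}\Big|\sum_{j\in I}y_j\Big|,$$

where the maximum is over intervals.

Let $X$ be a random variable that equals $2^i$ with probability $2^{-i}/(8(J+1))$ for $i=0,\dots,J$, and equals $0$ otherwise. Then $\mathbb EX=1/8$ and $\mathbb P(X=0)\ge3/4$. Define an upper triangular $L\times L$ matrix by

$$(Wu)_j=\theta\,\mathbb E\,u_{j+X}.$$

Clearly $\|W\|\le\theta$. The next lemma shows that $W$ absorbs perturbations with small partial sums, yet transmits a signal along a quarter of the chain.

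LEMMA 3.1. *For all $u,y\in\mathbb R^L$,*

$$\theta^{-1}\|Wu\|^2\le\|u\|^2-2\langle u,y\rangle+60(J+1)^2L\,[y]^2.\tag{3.1}$$

*Moreover, the system*

$$\beta=W\alpha,\qquad\alpha_1=1,\qquad\alpha_{j+1}=(W\beta)_j\quad(1\le j<L)\tag{3.2}$$

*has a solution with $\|\alpha\|,\|\beta\|\le L$, and with $\alpha_j,\beta_j\ge1/16$ for $j\le L/4$.*

*Proof.* Let $\phi(\omega)=\mathbb E\exp(\mathrm i\omega X)$ and $h=1-\theta|\phi|^2$. Integrals are over $[-\pi,\pi]$ with normalized measure. Parseval's identity gives

$$\theta^{-1}\|Wu\|^2\le\|u\|^2-\int h|\hat u|^2\le\|u\|^2-2\langle u,y\rangle+\int\frac{|\hat y|^2}{h}.$$

If $1/L\le|\omega|\le\pi$, there is $i\in\{0,\dots,J\}$ with $1\le2^i|\omega|\le\pi$. With $X'$ an independent copy of $X$,

$$h(\omega)\ge\mathbb E\big[1-\cos\omega(X-X')\big]\ge2\cdot\frac34\cdot\frac{2^{-i}(1-\cos1)}{8(J+1)}\ge\frac{2^{-i}}{12(J+1)}.$$

Also $h\ge1/L$ everywhere. Therefore

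$$\frac1{h(\omega)}\le12(J+1)\sum_{s\in\{1,2,4,\dots,L\}}s\,\mathbf 1\{s|\omega|\le\pi\}.$$

When $s|\omega|\le\pi$, we have $|\sum_{m=0}^{s-1}\exp(\mathrm im\omega)|\ge2s/\pi$. At most $2L$ intervals of length $s$ meet $\{1,\dots,L\}$. Hence

$$s\int_{s|\omega|\le\pi}|\hat y|^2\le\frac{\pi^2}{4s}\sum_{j\in\mathbb Z}\Big(\sum_{m=0}^{s-1}y_{j+m}\Big)^2\le5L[y]^2.$$

Summing over the $J+1$ values of $s$ proves (3.1).

Eliminating $\beta$ turns (3.2) into a linear fixed point equation whose matrix is nonnegative and has norm at most $\theta^2$. Its solution satisfies $\alpha\ge0$ and $\|\beta\|\le\|\alpha\|\le(1-\theta^2)^{-1}\le L$. For $2\le j\le L$,

$$\alpha_j=\theta^2\,\mathbb E\,\alpha_{j-1+X+X'}.\tag{3.3}$$

Start a random walk with increments $-1+X+X'$ at $j\le L/4$. By Markov's inequality, with probability at least $1/2$ the terms $X+X'$ of its first $L/2$ steps sum to at most $L/4$. The walk descends by at most one per step. So on this event it reaches $1$ within $L/2$ steps, without exceeding $L$. Iterating (3.3) yields $\alpha_j\ge\theta^L/2\ge1/8$. Finally, $\beta_j\ge\frac34\theta\alpha_j\ge1/16$. ∎

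We next interpolate on a growing family of sets. We use a regularized form of Shepard's weights [18]. Lipschitz extension from a finite set with logarithmic loss goes back to [10]. The additional property needed here is that cancellation over time survives the interpolation.

LEMMA 3.2. *Let $Z_1\subset\dots\subset Z_l\subset B(0,D)$ be nonempty sets with $|Z_l|\le\exp(p)$, where $p\ge2$. For $\tau>0$, put*

$$\mu_z(x)=(\tau+\|x-z\|)^{-p},\qquad s_j=\sum_{z\in Z_j}\mu_z,\qquad\pi_j=\frac1{s_j}\sum_{z\in Z_j}\mu_zz.$$

*Then $\|\pi_j(x)-x\|\le3\tau$ for $x\in Z_j$.*

*Suppose, in addition, that vectors $e_1,\dots,e_l$ satisfy*

$$\Big|\Big\langle z-z',\sum_{j\in I}e_j\Big\rangle\Big|\le\delta\sqrt{|I|}\,\|z-z'\|\tag{3.4}$$

*for every interval $I\subset\{1,\dots,l\}$ and all $z,z'\in Z_{\min I}$. Then, for each such $I$, the function $\sum_{j\in I}\langle\pi_j(\cdot),e_j\rangle$ is Lipschitz on $B(0,D)$ with constant $45p^2H\delta\sqrt{|I|}$, where $H=1+\ln(1+2D/\tau)$.*

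*Proof.* If $x\in Z_j$, then $s_j\ge\tau^{-p}$, so $\|x-z\|\le\tau(s_j/\mu_z)^{1/p}$. By Hölder's inequality,

$$\|\pi_j(x)-x\|\le\tau\sum_{z\in Z_j}(\mu_z/s_j)^{1-1/p}\le\tau|Z_j|^{1/p}\le3\tau.$$

For the second assertion, let $x$ move at unit speed along a segment in $B(0,D)$. Almost everywhere $g_z=\dot\mu_z/\mu_z$ exists and satisfies $|g_z|\le p\mu_z^{1/p}$, and

$$\dot\pi_j=\sum_{z,z'\in Z_j}\frac{\mu_z\mu_{z'}g_z}{s_j^2}(z-z').$$

For $z,z'\in Z_{\max I}$, let $t=t(z,z')$ be the first index in $I$ with $z,z'\in Z_t$. The numbers $s_j^{-2}$ are nonincreasing. Summation by parts and (3.4) therefore give

$$\Big|\sum_{j\in I,\ j\ge t}s_j^{-2}\langle z-z',e_j\rangle\Big|\le s_t^{-2}\delta\sqrt{|I|}\,\|z-z'\|.$$

Since $\|z-z'\|\le\mu_z^{-1/p}+\mu_{z'}^{-1/p}$ and $\mu_z,\mu_{z'}\le s_t$, we also have $|g_z|\,\|z-z'\|\le2p(s_t/\mu_{z'})^{1/p}$. Consequently

$$\Big|\sum_{j\in I}\langle\dot\pi_j,e_j\rangle\Big|\le2p\delta\sqrt{|I|}\sum_{z,z'}\frac{\mu_z}{s_t}\Big(\frac{\mu_{z'}}{s_t}\Big)^{1-1/p}.\tag{3.5}$$

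For $v\in[0,1]$ we have $v^{1-1/p}\le\exp(2)\,(v+\exp(-2p))$, as one sees by comparing $v$ with $\exp(-2p)$. There are at most $\exp(2p)$ pairs $(z,z')$. Furthermore,

$$\sum_{z,z'}\frac{\mu_z\mu_{z'}}{s_t^2}=1+\sum_{j\in I,\ j>\min I}\Big(1-\frac{s_{j-1}^2}{s_j^2}\Big)\le1+2\ln\frac{s_l}{s_1}\le1+2pH,$$

because $s_l\le\exp(p)\tau^{-p}$ and $s_1\ge(\tau+2D)^{-p}$. Thus the sum on the right of (3.5) is at most $\exp(2)(2+2pH)\le3\exp(2)pH$. The claim follows from $6\exp(2)<45$. ∎

Now fix

$$\tau=\frac1{1000L^2},\qquad\Lambda=45\lambda^2\big(1+\ln(1+4L/\tau)\big),$$

and assume that

$$240(J+1)^2L\Lambda^2\delta^2\le1.\tag{3.6}$$

Let $\psi(t)=\operatorname{sign}(t)(|t|-3\tau)_+$. The following procedure reads the coordinates $\langle a,e_j\rangle$ one at a time, without changing its values at marked points.

CONSTRUCTION 3.3. *The data are orthonormal vectors $e_1,\dots,e_L$ and sets $\{0\}=A_0\subset A_1\subset\dots\subset B(0,L)$ with at most $2nQ$ elements each. Step $l$ uses only $e_1,\dots,e_l$ and $A_0,\dots,A_{l-1}$.*

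**Initialization:** *Let $\zeta_0$ be the identity map, and let $F_0=0$. For $l=1,\dots,L$, proceed as follows.*

**Test:** *Set $Z_l=\zeta_{l-1}(A_{l-1})$. Stop unless*

$$\Big|\Big\langle z-z',\sum_{j=t}^le_j\Big\rangle\Big|\le\delta\sqrt{l-t+1}\,\|P_{t-1}(z-z')\|\qquad(1\le t\le l,\ z,z'\in Z_t).\tag{3.7}$$

**Extension:** *Choose $\zeta_l:\mathbb R^n\to\mathbb R^n$ that agrees with $\zeta_{l-1}$ on $A_{l-1}$ and satisfies*

$$P_l\zeta_l(a)=P_la,\qquad\|\zeta_l(a)-\zeta_l(a')\|\le(1-\delta^2)^{-l/2}\|P_l(a-a')\|.\tag{3.8}$$

**Update:** *With $\pi_j$ as in Lemma 3.2 for $p=\lambda$, define $F_l:B(0,L)\to\mathbb R^L$ by*

$$F_l(a)_j=\psi\big(\langle a-\pi_j(\zeta_l(a)),e_j\rangle\big)\quad(j\le l),\qquad F_l(a)_j=0\quad(j>l).$$

The role of $\zeta_l$ is to make the subtracted term independent of the coordinates that are being read.

PROPOSITION 3.4. *As long as the tests are passed, the maps $\zeta_l$ exist, and:*

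1. *$F_l=F_{l-1}$ on $A_{l-1}$. In particular, $F_l(0)=0$.*
2. *$WF_l$ is $\sqrt\theta$-Lipschitz on $B(0,L)$.*
3. *If $l=L$ and $\|\alpha\|\le L$, then $\|F_L(\sum_j\alpha_je_j)-\alpha\|\le6\tau\sqrt L$.*

*Proof.* Suppose that (3.8) holds for $l-1$. Together with (3.7) for $t=l$, it gives

$$\|z-z'\|\le(1-\delta^2)^{-l/2}\|P_l(z-z')\|\qquad(z,z'\in Z_l).$$

So the map $P_lz\mapsto z-P_lz$ is well defined on $P_lZ_l$, with Lipschitz constant $((1-\delta^2)^{-l}-1)^{1/2}$. By Kirszbraun's theorem [11], a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $\eta$ be such an extension, with values in $\operatorname{span}\{e_1,\dots,e_l\}$. Then $\zeta_l(a)=P_la+\eta(P_la)$ has the required properties.

It follows that the sets $Z_l$ are nested and contain $0$, and that $\zeta_l(0)=0$. By (3.6), the constant in (3.8) is at most $2$. Hence $\zeta_l$ maps $B(0,L)$ into $B(0,2L)$, and Lemma 3.2 applies with $D=2L$.

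To prove item 1, take $a\in A_{l-1}$ and put $z=\zeta_{l-1}(a)=\zeta_l(a)\in Z_l$. The coordinates with $j<l$ are unchanged. Since $P_{l-1}z=P_{l-1}a$,

$$|\langle a-\pi_l(z),e_l\rangle|=|\langle z-\pi_l(z),e_l\rangle|\le3\tau.$$

So the new coordinate is zero.

For item 2, let $u=F_l(a)-F_l(a')$. For $j\le l$ set

$$x_j=\langle a-a',e_j\rangle,\qquad y_j=-\langle\pi_j(\zeta_l(a))-\pi_j(\zeta_l(a')),e_j\rangle,$$

and set $x_j=y_j=0$ otherwise. The function $\psi$ is nondecreasing and 1-Lipschitz, so $\|u\|^2\le\langle u,x+y\rangle$. This implies $\|u\|^2-2\langle u,y\rangle\le\|x\|^2$. Lemma 3.2 and (3.8) give $[y]\le2\Lambda\delta\|P_l(a-a')\|$. By (3.1) and (3.6),

$$\theta^{-1}\|Wu\|^2\le\|x\|^2+\|P_l(a-a')\|^2=\|a-a'\|^2.$$

For item 3, the point $a=\sum_j\alpha_je_j$ has $P_La=0$, so $\zeta_L(a)=0$. Now use $\|\pi_j(0)\|\le3\tau$ and $|\psi(t)-t|\le3\tau$. ∎

## 4. Complexity analysis.

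Define

$$n_Q=\frac{c_0\,n}{\lambda^5\ln^4(2n)},$$

where $c_0>0$ is an absolute constant. Since $\Lambda=O(\lambda^2\ln L)$ and $\delta^2=16\lambda/n$, we can fix $c_0$ so that every $L=2^J$ with $16\le L\le24n_Q$ satisfies both $L\le n/2$ and (3.6).

The next result hides a small ball for $\ell$ rounds. Inside that ball the game can start again.

PROPOSITION 4.1. *Let $\ell$ be an integer with $1\le\ell\le n_Q$, and put $q=1-1/(96\ell)$ and $r=(600\ell)^{-2}$. Against any opponent there is a play of $\ell$ rounds, followed by final maps $N,K$ that keep all marked values, with these properties:*

1. *All announced and final maps are $q$-Lipschitz and vanish outside $B(0,1)$.*
2. *There are balls $B(a_*,r)$ and $B(b_*,r)$ inside $B(0,1)$ that contain no marked argument of $N$ and of $K$, respectively.*
3. *$N\equiv b_*$ on the first ball, and $K\equiv a_*$ on the second.*

*Proof.* Choose $L=2^J$ with $4(\ell+2)\le L<8(\ell+2)$. Then $16\le L\le24\ell$. We run two copies of Construction 3.3, with data $(e_j,A_j)$ and $(e'_j,A'_j)$. Each family of vectors is drawn as in Lemma 2.2.

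Let $\Pi$ be the radial map that sends the radius $t$ to $\min\{t,(2L-t)_+\}$. It is nonexpansive, takes values in $B(0,L)$, fixes that ball, and vanishes outside $B(0,2L)$. Put

$$N_l(a)=\sum_{j=1}^L\big(WF_l(\Pi a)\big)_je'_j,\qquad K_l(b)=e_1+\sum_{j=1}^{L-1}\big(WF'_l(\Pi b)\big)_je_{j+1}.$$

Because $W$ is upper triangular, only terms with $j\le l$ occur. The maps are announced in the rescaled variables

$$\hat a=\frac{a-e_1}{3L},\qquad\hat b=\frac b{3L},\tag{4.1}$$

in which they vanish outside the unit ball. We work with $a,b$ until the end of the proof.

First draw $e_1$. Round $l$ then consists of the following steps.

- Draw $e'_l$ and announce $N_l$. Form $A_l$ by adding to $A_{l-1}$ the images under $\Pi$ of the new marked arguments.
- Draw $e_{l+1}$ and announce $K_l$. Form $A'_l$ in the same way.

After round $\ell$, complete both constructions with no further marks. If a test fails, abandon the play.

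In each copy, the set $Z_t$ is determined before the $t$th vector is drawn. Thus Lemma 2.2 applies to each inequality (3.7). There are at most $2L^2(\ell Q+1)^2\le2n^4Q^2$ of them, so all hold with probability at least $3/4$. Fix such an outcome. By Proposition 3.4, all maps $N_l,K_l$ keep the marked values and have Lipschitz constant $\sqrt\theta\le1-1/(2L)$.

Let $(a_*,b_*)$ be the fixed point of the contraction $(a,b)\mapsto(K_L(b),N_L(a))$. With $\alpha,\beta$ from (3.2), put $a^\circ=\sum\alpha_je_j$ and $b^\circ=\sum\beta_je'_j$. By item 3 of Proposition 3.4, both $\|N_L(a^\circ)-b^\circ\|$ and $\|K_L(b^\circ)-a^\circ\|$ are at most $6\tau\sqrt L$. Hence

$$\max\{\|a_*-a^\circ\|,\|b_*-b^\circ\|\}\le12\tau L^{3/2}<\frac1{200}.$$

As $\ell+2\le L/4$, Lemma 3.1 now gives

$$\langle b_*,e'_{\ell+1}\rangle>\frac1{20},\qquad\langle a_*,e_{\ell+2}\rangle>\frac1{20}.$$

At a marked argument $a$, the value $N_L(a)=N_\ell(a)$ is orthogonal to $e'_{\ell+1}$. Therefore $\|a-a_*\|\ge\|N_L(a)-b_*\|>1/20$. Likewise $K_L(b)\perp e_{\ell+2}$ at a marked argument $b$, so $\|b-b_*\|>1/20$.

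Apply Lemma 2.3 to $N_L$ at $a_*$ and to $K_L$ at $b_*$, with outer radius $1/20$ and inner radius $1/(160L)$. The marked values are kept, and the Lipschitz constants are at most

$$\frac{1-1/(2L)}{1-1/(8L)}\le1-\frac1{4L}\le q.$$

Under (4.1), the outer balls lie in the unit ball, and the inner radius becomes $1/(480L^2)\ge r$. ∎

We can now prove the main result.

THEOREM 4.2. *Let $\ell$ be an integer with $1\le\ell\le n_Q$, and let $k\ge0$. For every deterministic method of width $Q$ there is a pair of $C^\infty$ operators in $\mathcal P_n(100\ell)$ for which the output $\bar x$ after $k$ rounds satisfies*

$$\|\bar x-x^*\|\ge\tfrac14(600\ell)^{-2\lceil k/\ell\rceil}.$$

*Proof.* The method defines an opponent as follows. When a map is announced, solve the current batch of subproblems for the operator that has this map as its reflection. For each solution $(x,y)$, mark the argument $x+y$. Report $(x,y)$ to the method, with Jacobian $I$ and all higher derivatives zero.

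We claim that after $m\ell$ rounds there are $q$-Lipschitz maps $N,K$ that keep all marked values and satisfy

$$N\equiv b_m\ \text{ on }B(a_m,r^m),\qquad K\equiv a_m\ \text{ on }B(b_m,r^m).$$

Here each ball lies in $B(0,1)$ and contains no marked argument of its map. For $m=0$, take $N=K=0$ and $a_0=b_0=0$.

Given the claim for $m$, put $s=r^m$. In the next $\ell$ rounds announce

$$a\mapsto N(a)+s\hat N\Big(\frac{a-a_m}s\Big),\qquad b\mapsto K(b)+s\hat K\Big(\frac{b-b_m}s\Big),\tag{4.2}$$

where $\hat N,\hat K$ come from Proposition 4.1, played against the correspondingly rescaled opponent. In each sum the first term is constant on a ball, and the second vanishes outside that ball. So the maps (4.2) are $q$-Lipschitz and keep the older marked values. The final maps of Proposition 4.1 give the claim for $m+1$, with $a_{m+1}=a_m+sa_*$ and $b_{m+1}=b_m+sb_*$.

Take $m=\lceil k/\ell\rceil$, with no marks after round $k$, and let $s=r^m$. For a unit vector $w$, consider

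$$N^\pm(a)=N(a)\pm\tfrac12(s-\|a-a_m\|)_+\,w.$$

Both maps are $q$-Lipschitz and keep the marked values. For the reflections $(N^\pm,K)$, system (2.2) is solved by $a=a_m$ and $b=b_m\pm sw/2$. These points lie in the unit ball, so $\|x^*\|^2+\|T(x^*)\|^2\le1$. The two values of $x^*$ are at distance $s/2$. Choose the sign for which $\|\bar x-x^*\|\ge s/4$.

It remains to justify the reported derivatives. By Lemma 2.3, we can make both maps constant near their finitely many marked arguments and near the solution of (2.2), without changing the values there. With sufficiently small ratios of radii, the Lipschitz constants stay below $1-1/(100\ell)$. Convolution with a smooth probability density of sufficiently small support preserves these properties.

Let $T,G$ be the operators with the resulting reflections. They are $C^\infty$ by (2.1) and the inverse function theorem. Near each reported point, the operator has the form $x\mapsto x-\text{const}$. Since (1.2) has a unique solution, every report is the true answer for $(T,G)$. The method is deterministic, so on this problem it outputs $\bar x$. ∎

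COROLLARY 4.3. *Let $n_Q\ge1$, $\kappa\ge100$, and $0<\epsilon\le\kappa^{-8}$. Let $k^*$ be the least number of rounds in which a deterministic method of width $Q$ can guarantee $\|\bar x-x^*\|\le\epsilon$ on $\mathcal P_n(\kappa)$. Then, with absolute constants $c,C>0$,*

$$c\,\frac{\min\{\kappa,n_Q\}}{\ln(2n)}\ln\frac1\epsilon\ \le\ k^*\ \le\ C\min\{\kappa,n\}\ln\frac1\epsilon.$$

*The upper bound is attained with $Q=1$ and $M=I$.*

*Proof.* Take $\ell=\lfloor\min\{\kappa/100,n_Q\}\rfloor$. By Theorem 4.2,

$$\frac{2k^*}\ell\ln(600\ell)\ge\ln\frac1\epsilon-\ln(144\kappa^2)\ge\frac12\ln\frac1\epsilon,$$

which gives the lower bound.

The upper bounds are classical [12, 15]; we recall the arguments. One round with $M=I$ evaluates $\Phi=R_G\circ R_T$. Its fixed point $a^*$ has norm at most $\sqrt2$, and $\|(I+T)^{-1}a-x^*\|\le\|a-a^*\|$. Iterating $\Phi$ from $0$ therefore takes $O(\kappa\ln(1/\epsilon))$ rounds.

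Alternatively, start with the body $B(0,3)$ and evaluate $d=a-\Phi(a)$ at the centroid $a$ of the current body. If $\|d\|\le\epsilon/\kappa$, then $\|a-a^*\|\le\epsilon$. Otherwise, intersect the body with $\{a':\langle d,a'-a\rangle\le0\}$. Nonexpansiveness gives $\langle d,a-a^*\rangle\ge\|d\|^2/2$, so the ball $B(a^*,\epsilon/(2\kappa))$ survives. A half-space bounded by a hyperplane through the centroid contains at most the fraction $1-\exp(-1)$ of the volume [9]. Hence the procedure stops within $O(n\ln(\kappa/\epsilon))$ rounds. ∎

On $\mathcal P_n(\kappa)$ the operator $T+G$ is strongly monotone with modulus $1/\kappa$. Theorem 4.2 therefore also bounds the residual $\|T(\bar x)+G(\bar x)\|$ from below, with an extra factor $1/(100\ell)$. Note too that $n_Q=n^{1-o(1)}$ even when $Q=\exp(n^{o(1)})$.

## 5. Parallel subgradient methods.

The idea of cancelling the unwanted components at the queried points also applies to convex minimization. Here a maximum of affine functions does the interpolation, and the logarithmic loss is smaller.

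An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. An example is the oracle that returns $f(x)$ and the whole of $\partial f(x)$.

### 5.1. The lower bound.

We modify the game. In each round the opponent names at most $Q$ points. We then announce a convex 1-Lipschitz function whose value at $0$ is at most $1$. Near each named point, all later functions must agree with the one announced in that round.

Assume that $\lambda\le n/2048$, that is, $\delta^2\le1/128$. Put

$$\gamma_\ell=\frac{\exp(-65\delta^2\ell)}{4\sqrt\ell}.$$

LEMMA 5.1. *Let $1\le\ell\le n/2$. Against any deterministic opponent there is a play of $\ell$ rounds whose last function $f$ satisfies $f(x)\ge(\|x\|-2)_+$ at all named points, and $f(\tilde x)\le-\gamma_\ell$ for some $\tilde x\in B(0,1)$.*

*Proof.* Let $\beta=(1+\delta^2)^{-1/2}$. After the points of round $l$ are named, draw $e_l$ as in Lemma 2.2. For each such point $x$, let $u=P_{l-1}x/\|P_{l-1}x\|$, with $u=0$ if $P_{l-1}x=0$. Form the affine piece

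$$x'\mapsto\frac{\beta^l}2\langle g,x'\rangle+\frac{\gamma_\ell}{2l},\qquad g=u+e_l-\langle e_l,u\rangle u.\tag{5.1}$$

Announce the maximum of $\|\cdot\|-2$ and all pieces formed so far. Since $\|g\|\le\sqrt2$, this function is 1-Lipschitz, and its value at $0$ is at most $\gamma_\ell/2$. Since $\langle g,x\rangle=\|P_{l-1}x\|$, it is positive at $x$.

Let $\sigma_j=\ell^{-1/2}(1-64\delta^2)^{j/2}$ and $\tilde x=-\sum_{j\le\ell}\sigma_je_j$, so that $\|\tilde x\|\le1$. We require the following for every vector $u$ of round $l$ and every $y=P_{l-1}x'$ with $x'$ named in an earlier round:

$$|\langle e_l,y-\langle u,y\rangle u\rangle|\le\delta\|y-\langle u,y\rangle u\|,\qquad|\langle u,\tilde x\rangle|\le\delta\Big(\sum_{j\ge l}\sigma_j^2\Big)^{1/2}\le\frac{\sigma_l}8.$$

These are at most $(nQ)^2$ conditions, so by Lemma 2.2 some outcome satisfies them all.

If $x'$ was named in round $l'<l$, then

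$$\beta^l\langle g,x'\rangle\le\beta^l\big(\langle u,y\rangle+\delta\|y-\langle u,y\rangle u\|\big)\le\beta^{l-1}\|y\|\le\beta^{l'}\|P_{l'-1}x'\|.$$

The constants in (5.1) decrease strictly with $l$. So at $x'$ the new piece lies strictly below the piece formed for $x'$, and the play is legal. Finally,

$$\langle g,\tilde x\rangle=-\sigma_l+(1-\langle e_l,u\rangle)\langle u,\tilde x\rangle\le-\tfrac34\sigma_l,$$

and $\beta^l\sigma_l\ge4\gamma_\ell$. Thus every piece is at most $-\gamma_\ell$ at $\tilde x$, and so is $\|\tilde x\|-2$. ∎

The term $u$ in (5.1) plays the role of the wall function of [3], but it is erected only in the queried directions. Together with the correction $-\langle e_l,u\rangle u$, it reduces the loss per round from order $\delta$ to order $\delta^2$.

THEOREM 5.2. *Let $\ln(2nQ)\le n/2048$ and $k\ge0$. Consider a deterministic method that makes $k$ rounds of at most $Q$ calls to a local oracle, anywhere in $\mathbb R^n$, and outputs $\bar x$. There is a convex 1-Lipschitz function $f$ with*

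$$f(\bar x)-\min_{B(0,1)}f\ \ge\ \frac1{16\sqrt{k+1}}\exp\Big(-5000\,\frac{k\ln(2nQ)}n\Big).$$

*Proof.* Call $(m,\epsilon)$ *attainable* if, against any opponent, there is a play of $m$ rounds whose last function is nonnegative at all named points and at most $-\epsilon$ somewhere in $B(0,2)$. By Lemma 5.1, $(\ell,\gamma_\ell)$ is attainable for $\ell\le n/2$.

We concatenate plays by rescaling, in the manner of [15]. Suppose that $(m,\epsilon)$ is attainable with $\epsilon\le1$. Put $\gamma=\gamma_\ell$ and $s=\gamma/10$. We show that $(\ell+m,s^2\epsilon)$ is attainable.

In the first $\ell$ rounds, play as in Lemma 5.1, adding $\gamma/2$ to each announcement. Let $f_1$ and $x_1$ be the function and the point given by that lemma. In the remaining rounds announce

$$x\mapsto\frac\gamma2+\max\Big\{f_1(x),\ -\frac\gamma2+s^2f_2\Big(\frac{x-x_1}s\Big)\Big\},\tag{5.2}$$

where $f_2$ runs through a play attaining $(m,\epsilon)$ against the rescaled opponent. The second entry of the maximum is at most

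$$-\gamma/2+s^2+s(\|x\|+1)<(\|x\|-2)_+.$$

It is therefore inactive near the points named in the first $\ell$ rounds. The function (5.2) is also convex, 1-Lipschitz, and at most $1$ at the origin, so the play is legal.

The last function is nonnegative at all named points. Let $x_2\in B(0,2)$ be a point where the last $f_2$ is at most $-\epsilon$. Then $x_1+sx_2\in B(0,2)$, and there (5.2) is at most $\max\{-\gamma/2+2s,-s^2\epsilon\}=-s^2\epsilon$. This proves the claim.

Now take $\ell=\lfloor n/2\rfloor$ and write $k+1=i\ell+m$ with $1\le m\le\ell$. By induction, $(k+1,\epsilon)$ is attainable with $\epsilon=(\gamma_\ell/10)^{2i}\gamma_m$. Since $\delta^2=16\lambda/n$,

$$\frac{\gamma_\ell}{10}\ge\exp(-521\lambda),\qquad i\le\frac{3k}n,\qquad\gamma_m\ge\frac{\exp(-1040k\lambda/n)}{8\sqrt{k+1}}.$$

Let the opponent run the method on $x\mapsto f(2x)/2$, where $f$ is the announced function, and name $2\bar x$ in round $k+1$. By locality and determinism, the method behaves in the same way on the last of these functions. Its error there is at least $\epsilon/2$. ∎

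### 5.2. Consequences.

We keep the assumption $\ln(2nQ)\le n/2048$. Suppose that a deterministic method guarantees error $\epsilon$ in $k$ rounds. Theorem 5.2 gives

$$k+1\ge\min\Big\{\frac1{(44\epsilon)^2},\ \frac n{5000\ln(2nQ)}\Big\}.\tag{5.3}$$

So the sequential subgradient method, with its $O(\epsilon^{-2})$ steps, is optimal among deterministic parallel methods until the number of rounds is of order $n/\ln(2nQ)$.

At $\epsilon=n^{-1/2}$, the randomized method of [3] uses $n^{2/3}$ rounds, up to logarithms, and polynomially many calls. By (5.3), a deterministic method with polynomially many calls needs $\Omega(n/\ln n)$ rounds. Randomization thus gives a polynomial advantage in parallel convex minimization.

For $\epsilon\le1/n$, Theorem 5.2 and the inequality $\ln(k+1)\le\ln n+k/n$ yield

$$k\ge c\,\frac{n\ln(1/\epsilon)}{\ln(2nQ)},\tag{5.4}$$

with an absolute constant $c>0$. The sequential center of gravity method needs $O(n\ln(1/\epsilon))$ calls [15]. Hence $Q$ parallel calls save at most a factor $O(\ln(2nQ))$.

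Finally, the cube $[-1,1]^n$ contains the unit ball, and a 1-Lipschitz function varies on it by at most $2\sqrt n$. After rescaling the values, (5.4) holds, with a smaller $c$, for Nemirovski's class of convex functions from the cube into $[0,1]$, whenever $\epsilon\le n^{-2}$. This is the improvement of (1.4) stated in the introduction. Our argument does not settle the case of constant accuracy on the cube.

## REFERENCES

[1] E. Balkanski and Y. Singer, *Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization*, arXiv:1808.03880, 2018.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Advances in Neural Information Processing Systems 32, 2019; arXiv:1906.10655.

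[4] J. V. Burke and M. Qian, *A variable metric proximal point algorithm for monotone operators*, SIAM J. Control Optim., 37 (1999), pp. 353–375.

[5] P. L. Combettes and B. C. Vũ, *Variable metric forward-backward splitting with applications to monotone inclusions in duality*, Optimization, 63 (2014), pp. 1289–1318.

[6] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res., 21 (2020); arXiv:1811.01903.

[7] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim., 22 (2012), pp. 674–701.

[8] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[9] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

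[10] W. B. Johnson, J. Lindenstrauss, and G. Schechtman, *Extensions of Lipschitz maps into Banach spaces*, Israel J. Math., 54 (1986), pp. 129–138.

[11] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22 (1934), pp. 77–108.

[12] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[13] P. A. Lotito, L. A. Parente, and M. V. Solodov, *A class of variable metric decomposition methods for monotone variational inclusions*, J. Convex Anal., 16 (2009), pp. 857–880.

[14] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] L. A. Parente, P. A. Lotito, and M. V. Solodov, *A class of inexact variable metric proximal point algorithms*, SIAM J. Optim., 19 (2008), pp. 240–260.

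[17] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in Proceedings of the 39th International Conference on Machine Learning, 2022.

[18] D. Shepard, *A two-dimensional interpolation function for irregularly-spaced data*, in Proceedings of the 23rd ACM National Conference, 1968, pp. 517–524.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[20] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, in Advances in Neural Information Processing Systems 31, 2018.

[21] W. Zhang, W. Gao, and M. Udell, *Operator splitting methods with online scaling*, arXiv:2609.10732, 2026.
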